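Claude

*Autonomous unpublished manuscript*

Statistics

# Estimation of the noise density from the residuals of an arbitrary large model

**Abstract**

The noise variance in a regression can be estimated from the least-squares residuals of any model of dimension $n/2$ that approximates the regression function. We ask whether the noise density can be estimated from the same residuals. With a fixed design this may be impossible. We prove that with an i.i.d. design it is always possible, whatever the model and the law of the design. When the approximation error is polynomially small, the dimension $p$ need only satisfy $n-p=n^{1-o(1)}$. This condition is optimal, and we find the worst-case minimax rate for $n/4\le p<n$.

**Résumé**

**Estimation de la densité du bruit à partir des résidus d'un grand modèle arbitraire.** Pour un plan d'expérience i.i.d. de loi quelconque, les résidus de tout modèle de dimension $p$ approchant assez bien la fonction de régression permettent d'estimer la densité du bruit, dès que $n-p=n^{1-o(1)}$. Cette condition et la vitesse obtenue sont optimales.

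## Version française abrégée

Les observations sont

$$Y_i=b(X_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Les $X_i$ sont i.i.d. Les erreurs, i.i.d., centrées et indépendantes du plan, ont une densité $f$ portée par $[-1,1]$. Soit $V$ un espace de fonctions quelconque, de dimension au plus $(1-\delta)n$. Les résidus de la régression sur $V$ fournissent un estimateur $\hat f_K$ à valeurs dans l'espace $\mathcal P_K$ des polynômes de degré au plus $K$, tel que

$$\mathbb E\big[\|\hat f_K-f\|^2\big]\le d^2(f,\mathcal P_K)+\Big(\frac{2K}{\delta}\Big)^{C_0K}\Big[d_X^2(b,V)+\frac1n\Big]+Ce^{-K^2/4}. \tag{2}$$

Ici $d$ et $d_X$ sont les distances $L^2$ pour la mesure de Lebesgue et pour la loi de $X_1$, et les constantes sont universelles. Le point essentiel est une minoration des sommes des puissances impaires des coefficients du projecteur résiduel.

## 1. Introduction

We wish to estimate the density $f$ of the errors in the random design regression model (1). Plancade [15] estimates $b$ by model selection and applies a density estimator to the residuals. Her risk bound contains the cost $\sigma^2D/n$ of fitting a model of dimension $D$, and her models have dimension less than $\sqrt n$. Her Note also uses a much larger model. Following Baraud [2], the variance $\sigma^2$ is estimated from the residuals of a space $V_n$ of dimension $[n/2]$, which is only required to contain the other models. The fit in $V_n$ is inconsistent, yet its residuals give the variance. Do they also give the density?

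There is a classical reason to expect not. Take $n$ even, $X_i=i/n$, and let $V_n$ consist of the histograms with two points per bin, as in Neyman and Scott [14]. The residuals $\pm(\epsilon_{2j-1}-\epsilon_{2j})/2$ have the same law under $f$ and under $f(-\,\cdot)$. Permuting the points at random shows that exchangeability of the design does not help.

We prove that no such obstruction exists when the $X_i$ are i.i.d., as they are in [15]. Inequality (2) holds for every space $V$ and every design law, with no moment, eigenvalue or incoherence condition. For $\dim V=[n/2]$ and $f$ of smoothness $\alpha$, it gives the rate $(\ln\ln n/\ln n)^{2\alpha}$. For $\alpha\ge1$, a lower bound shows that this rate cannot be improved in general, nor can its analogue for any dimension between $n/4$ and $n-1$.

When $b$ is smooth, much faster rates are available [7,15], but these results rely on a consistent estimator of $b$. The empirical law of the residuals is consistent when $\dim V=o(n)$, and need not be otherwise [3]. In proportional dimension, El Karoui and Purdom [8] deconvolve leave-one-out residuals, using designs for which the fitting error is approximately Gaussian. Anscombe [1] and McCullagh and Pregibon [11] estimate low-order cumulants from residuals. Such estimators involve division by power sums of the entries of the residual projector, and the odd sums vanish in the example above.

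The closest works known to us are those of Fan, Guan, Shen and Wu [9] and of Fan, Shen, Wang and Wu [10]. They treat the dual problem of recovering the law of i.i.d. coefficients from noisy linear measurements, under conditions on the measurement matrix. A recursive method of moments, and the possibility of using a sub-linear number of measurements, are already in [10]. Powers of $\ln\ln n/\ln n$ are familiar from the deconvolution of compactly supported densities [12].

The main new ingredient here is Theorem 4.1: independence of the design alone forces all the power sums, including the odd ones, to be of order $n$. We combine it with estimating equations in which an error on one cumulant affects the later ones only at second order. This allows the optimal number of cumulants to be estimated, even when $b\notin V$.

## 2. Notations and estimators

We write $\|\cdot\|$ and $d$ for the norm and distance of $L^2([-1,1])$, and $\mathcal P_K$ for the polynomials of degree at most $K$. The Euclidean norm is $|\cdot|$, the canonical basis of $\mathbb R^n$ is $(e_i)$, and $[z^k]F$ is the coefficient of $z^k$ in a series $F$. The law of $X_1$ is $P_X$, and $\mathbb E_X$ is the expectation given the design. Constants $c,C>0$ may change between occurrences. They are universal unless stated otherwise.

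Let $V$ be a nonrandom linear space of measurable functions, of finite dimension $p$. Put $t(X)=(t(X_i))_{i\le n}$ and $d_X^2(b,V)=\inf_{t\in V}\int(b-t)^2\,dP_X$. Let $M$ be the orthogonal projector of $\mathbb R^n$ onto $\{t(X):t\in V\}^\perp$. The residuals are $\hat\epsilon=MY$. For $k\ge2$, set

$$c_{ik}=\sum_{l=1}^nM_{il}^k,\qquad Z_k=\sum_{i=1}^nc_{ik}.$$

Since $\sum_lM_{il}^2=M_{ii}\le1$, we have $|c_{ik}|\le1$.

Fix an integer $K\ge2$ and put $\tau=K/\delta$, with $\delta$ as in Section 3. Let $T$ be the odd function with $T'(y)=\min\{1,(\tau+1-|y|)_+\}$. It is the identity on $[-\tau,\tau]$, and $|T(y)|\le\min(|y|,\tau+1)$. Put $\tilde\epsilon_i=T(\hat\epsilon_i)$.

We estimate the coefficients of $\Theta(z)=\ln\mathbb E e^{z\epsilon_1}=\sum_{j\ge2}\theta_jz^j$ by solving

$$[z^k]\ \sum_{i=1}^n\exp\Big(z\tilde\epsilon_i-\sum_{j=2}^K\hat\theta_jc_{ij}z^j\Big)=0,\qquad k=2,\dots,K. \tag{3}$$

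The left side is $-Z_k\hat\theta_k$ plus a polynomial in $\hat\theta_2,\dots,\hat\theta_{k-1}$, so the system is triangular. If some $Z_k$ vanishes, we set all $\hat\theta_j=0$. Up to truncation, $2\hat\theta_2$ is the usual residual variance.

For $0\le k\le K$, let $\hat\mu_k$ be the point of $[-1,1]$ nearest to $k!\,[z^k]\exp(\sum_{j=2}^K\hat\theta_jz^j)$. The estimator $\hat f_K$ is the unique element of $\mathcal P_K$ such that $\int_{-1}^1y^k\hat f_K(y)\,dy=\hat\mu_k$ for $0\le k\le K$.

## 3. Assumptions

The upper bounds use two assumptions.

- $H_{\rm frame}$: the $X_i$ are i.i.d., with an arbitrary law on an arbitrary measurable space. The $\epsilon_i$ are i.i.d., centered and independent of the design. Their density $f$ is square integrable and supported in $[-1,1]$.
- $H_{\rm mod}$: $\mathbb E[\operatorname{tr}M]\ge\delta n$ for a known $\delta\in(0,1]$.

If $p<n$, then $H_{\rm mod}$ always holds with $\delta=1-p/n$. The next assumption is used only for the lower bound.

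- $H_{\rm inc}$: $0<\delta\le3/4$ and, with probability at least $1/2$, $|M_{ij}|\le\delta1_{i=j}+n^{-1/3}$ for all $i,j$.

## 4. Tools

**Theorem 4.1.** *Assume that the $X_i$ are i.i.d., that $H_{\rm mod}$ holds and that $\delta n\ge4$. For $k\ge2$, put $\eta_k=(\delta/8)^{k+4}$. Then*

$$\mathbb E[Z_k]\ge n\eta_k,\qquad \mathbb P\Big(Z_k\le\frac{n\eta_k}2\Big)\le\exp\Big(-\frac{n\eta_k^2}{2k^2}\Big).$$

**Remark.** For even $k$, every projector satisfies $Z_k\ge\sum_iM_{ii}^k\ge n(\operatorname{tr}M/n)^k$, so the content of the theorem lies in odd $k$. The idea is that if $Z_k$ were small, many design points would carry a function of $V$ that is large at that point and very small at later points. A dimension count rules this out. We use the recursive residuals of [5], and the exchangeability of leverages as in [13].

**Proof of Theorem 4.1.** *Step 1: an orthonormal basis.* Let $\mathcal F_s=\sigma(X_1,\dots,X_s)$. Let $W_s$ be the space of vectors of $\mathbb R^n$ that are supported in $\{1,\dots,s\}$ and orthogonal to all $t(X)$, $t\in V$. Let $M_s$ be the projector onto $W_s$, so that $M_0=0$ and $M_n=M$.

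Given a point $x$, consider the vectors $w$ supported in $\{1,\dots,s-1\}$ such that

$$t(x)=\langle w,t(X)\rangle\quad\text{for all }t\in V.$$

If there are any, let $w_s(x)$ be the shortest, and put $\ell_s(x)=1/(1+|w_s(x)|^2)$. Otherwise put $w_s(x)=0$ and $\ell_s(x)=0$. These functions are determined by $\mathcal F_{s-1}$, and $\ell_s(x)$ is nondecreasing in $s$. By minimality, $w_s(x)\perp W_{s-1}$. Hence

$$M_s-M_{s-1}=u_su_s^\top,\qquad u_s=\ell_s(X_s)^{1/2}\big(e_s-w_s(X_s)\big).$$

Insert $M_{ij}=\sum_su_s(i)u_s(j)$ into $Z_k$, and keep the terms with $s_1=\dots=s_{k-1}$:

$$Z_k=\sum_{s_1,\dots,s_k}\Big(\sum_iu_{s_1}(i)\cdots u_{s_k}(i)\Big)^2\ \ge\ \sum_s|Mv_s|^2,\qquad v_s(i):=u_s(i)^{k-1}. \tag{4}$$

*Step 2: a dimension count.* Put $\gamma=\delta/4$ and $N=\lfloor\gamma n\rfloor\ge\gamma n/2$. Fix $s$ with $n-2N<s\le n-N$. We have $(M_s)_{ss}=\ell_s(X_s)$ and $\operatorname{tr}M_s\ge\operatorname{tr}M-(n-s)$. By exchangeability,

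$$\mathbb E[\ell_s(X_s)]=\frac{\mathbb E[\operatorname{tr}M_s]}s\ge2\gamma.$$

Since $\ell_s\le1$, the set $A_s=\{x:\ell_s(x)\ge\gamma\}$ satisfies $\mathbb P(X_s\in A_s)\ge\gamma$.

The function $w_s$ is bounded on $A_s$, so we may define

$$\Sigma=\int_{A_s}w_sw_s^\top\,dP_X,\qquad\lambda(x)=w_s(x)^\top\Sigma^+w_s(x),$$

where $\Sigma^+$ is the pseudo-inverse. Then $\int_{A_s}\lambda\,dP_X=\operatorname{rank}\Sigma\le n$. For almost every $x\in A_s$, the vector $w_s(x)$ lies in the range of $\Sigma$. For such $x$, the Cauchy–Schwarz inequality gives, simultaneously for all $t\in V$,

$$t(x)^2=\langle w_s(x),t(X)\rangle^2\le\lambda(x)\,t(X)^\top\Sigma\,t(X)=\lambda(x)\int_{A_s}t^2\,dP_X.$$

As $X_s$ is independent of $\mathcal F_{s-1}$, Markov's inequality gives $\mathbb P(X_s\in A_s,\ \lambda(X_s)>2n/\gamma)\le\gamma/2$. Thus there is an event $G\in\mathcal F_s$, with $\mathbb P(G)\ge\gamma/2$, on which

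$$v_s(s)^2\ge\gamma^{k-1}\qquad\text{and}\qquad\int_{A_s}t^2\,dP_X\ge\frac\gamma{2n}\,t(X_s)^2\quad\text{for all }t\in V. \tag{5}$$

*Step 3: the later observations.* For $j\ge s$, let

$$D_j=|M_jv_s|^2=\min_{t\in V}\sum_{i\le j}\big(v_s(i)-t(X_i)\big)^2,$$

and let $t_j$ be an $\mathcal F_j$-measurable minimizer. Let $j>s$. Then $v_s(j)=0$, and the vector $v_s-(t_{j-1}(X_i)1_{i<j})_i$ belongs to $W_{j-1}$, so it is orthogonal to $w_j(X_j)$. Therefore

$$D_j-D_{j-1}=\langle v_s,u_j\rangle^2=\ell_j(X_j)\,t_{j-1}(X_j)^2.$$

Also $(v_s(s)-t_{j-1}(X_s))^2\le D_{j-1}$, whence $t_{j-1}(X_s)^2\ge v_s(s)^2/2-D_{j-1}$. Now $X_j$ is independent of $\mathcal F_{j-1}$, and $\ell_j\ge\gamma$ on $A_s$. So (5) gives, on $G$,

$$\mathbb E[D_j-D_{j-1}\mid\mathcal F_{j-1}]\ge\gamma\int_{A_s}t_{j-1}^2\,dP_X\ge\frac{\gamma^2}{2n}\Big(\frac{\gamma^{k-1}}2-D_{j-1}\Big).$$

Integrate over $G$, sum over $s<j\le s+N$, and use $D_{j-1}\le D_n$. With $\beta=N\gamma^2/(2n)\in[\gamma^3/4,1]$, we obtain

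$$(1+\beta)\,\mathbb E[D_n1_G]\ge\beta\gamma^k/4.$$

Hence $\mathbb E|Mv_s|^2\ge\gamma^{k+3}/32$. Summing over the $N$ values of $s$ in (4) gives $\mathbb E[Z_k]\ge n\gamma^{k+4}/64\ge n\eta_k$.

*Step 4: concentration.* In the expansion (4), the terms with all indices less than $n$ do not depend on $X_n$. The sum of the other terms lies between $0$ and

$$k\sum_{i,j}u_n(i)u_n(j)M_{ij}^{k-1}\le k.$$

The last inequality holds because $(M_{ij}^{k-1})_{i,j}$ is a principal submatrix of the projector $M^{\otimes(k-1)}$. Since $Z_k$ is symmetric in the design points, changing any one of them changes $Z_k$ by at most $k$. The bounded differences inequality [4] gives $\mathbb P(Z_k\le\mathbb EZ_k-x)\le e^{-2x^2/(nk^2)}$. Take $x=n\eta_k/2$. □

We now control the random terms in (3). Put

$$\Lambda=(2K/\delta)^K,\qquad\rho=d_X^2(b,V)+1/n+e^{-\tau^2/2},\qquad\zeta=M\epsilon.$$

Each of $C^K$, $K!$, $(\tau+1)^K$ and $1/\eta_K$ is bounded by a universal power of $\Lambda$.

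For complex $|z|\le1$ we have $|\mathbb Ee^{z\epsilon_1}-1|\le(e-2)|z|^2$. Thus $\Theta$ is analytic on this disc, and $|\Theta(z)|\le2|z|^2$. It follows that $\mathbb E_Xe^{z\zeta_i}=e^{\Psi_i(z)}$, where

$$\Psi_i(z)=\sum_l\Theta(M_{il}z)=\sum_{j\ge2}\theta_jc_{ij}z^j,\qquad|\Psi_i(z)|\le2.$$

Define the Appell polynomials $H_{m,i}(y)=[z^m]e^{zy-\Psi_i(z)}$. By Cauchy's inequality, the coefficients of $e^{-\Psi_i}$ are bounded by $e^2$. So $H_{0,i}=1$ and, for $m\ge1$,

$$\mathbb E_X[H_{m,i}(\zeta_i)]=0,\qquad H_{m,i}'=H_{m-1,i},\qquad|H_{m,i}(y)|\le e^3\max(1,|y|)^m. \tag{6}$$

**Lemma 4.2.** *Assume $H_{\rm frame}$. Let $\omega_1,\dots,\omega_n\in[-1,1]$ depend only on the design. For $1\le m\le K$,*

$$\mathbb E\Big[\Big(\frac1n\sum_i\omega_iH_{m,i}(\tilde\epsilon_i)\Big)^2\Big]\le\Lambda^C\rho.$$

**Proof of Lemma 4.2.** Put $\phi_i=\omega_iH_{m,i}\circ T$. By (6), $\phi_i$ and $\phi_i'$ are Lipschitz with a constant $L\le\Lambda^C$. For every $t\in V$, we have $\hat\epsilon-\zeta=M(b-t)(X)$. Since $M$ is a contraction,

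$$\mathbb E\Big[\Big(\frac1n\sum_i|\phi_i(\hat\epsilon_i)-\phi_i(\zeta_i)|\Big)^2\Big]\le L^2d_X^2(b,V).$$

It remains to bound the conditional mean and variance of $F=\sum_i\phi_i(\zeta_i)$.

Given the design, Hoeffding's inequality bounds the probability that $|\zeta_i|>y$ by $2e^{-y^2/2}$. In particular $\mathbb E_X\zeta_i^{2m}\le2^{m+1}m!$. By (6) and the Cauchy–Schwarz inequality,

$$\big(\mathbb E_X\phi_i(\zeta_i)\big)^2\le\Big(2e^3\,\mathbb E_X\big[|\zeta_i|^m1_{|\zeta_i|>\tau}\big]\Big)^2\le\Lambda^Ce^{-\tau^2/2}.$$

Let $F^{(l)}$ be obtained from $F$ by replacing $\epsilon_l$ with an independent copy, and let $\psi=(\phi_i'(\zeta_i))_i$. Taylor's formula gives

$$|F^{(l)}-F|\le2|(M\psi)_l|+2L\sum_iM_{il}^2\le2|(M\psi)_l|+2L.$$

Hence $\sum_l(F^{(l)}-F)^2\le8|\psi|^2+8nL^2\le16nL^2$. By the Efron–Stein inequality [4], the conditional variance of $F$ is at most half the conditional mean of this sum, hence at most $8nL^2$. The three bounds together prove the lemma. □

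## 5. Main results

**Theorem 5.1.** *There are universal constants $C_0\ge1$ and $C$ such that, under $H_{\rm frame}$ and $H_{\rm mod}$, for every $K\ge2$,*

$$\mathbb E\big[\|\hat f_K-f\|^2\big]\le d^2(f,\mathcal P_K)+\Big(\frac{2K}{\delta}\Big)^{C_0K}\Big[d_X^2(b,V)+\frac1n\Big]+Ce^{-K^2/4}.$$

This answers the question of the Introduction. If $\dim V_n=[n/2]$ and $d_X(b,V_n)\to0$, then $\hat f_K$ is consistent when $K$ tends to infinity slowly enough.

Let $\mathcal B(\alpha,R)$ be the set of centered densities on $[-1,1]$ whose norm in the Besov space $B^\alpha_{2,\infty}$ is at most $R$. For $n\ge16$, put

$$K_n=1+\frac{\ln n}{\ln(\delta^{-1}\ln n)}.$$

**Theorem 5.2.** (i) *Assume $H_{\rm frame}$ and $H_{\rm mod}$, and let $a\in(0,1]$. There is an estimator $f^*$, whose construction uses only $V$, $\delta$ and $a$, such that for all $\alpha,R>0$,*

$$\sup_{f\in\mathcal B(\alpha,R)}\ \sup_{b:\ d_X^2(b,V)\le n^{-a}}\mathbb E\big[\|f^*-f\|^2\big]\le C(\alpha,R,a)\,K_n^{-2\alpha}.$$

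(ii) *Assume $H_{\rm frame}$ and $H_{\rm inc}$. Let $\alpha\ge1$, $R\ge R_0(\alpha)$ and $n\ge n_0(\alpha)$. Then every estimator $\tilde f$ based on $(X_i,Y_i)_{i\le n}$ satisfies*

$$\sup_{f\in\mathcal B(\alpha,R)}\ \sup_{b\in V}\mathbb E\big[\|\tilde f-f\|^2\big]\ge c(\alpha)\,K_n^{-2\alpha}.$$

(iii) *Let $P_X$ be uniform on $[0,1]$. For $n$ large enough and $n/4\le p<n$, some space $V$ of dimension $p$ satisfies $H_{\rm inc}$ with $\delta=1-p/n$.*

**Remark.** Let $\alpha\ge1$, $R\ge R_0(\alpha)$ and $n/4\le p<n$. By Theorem 5.2, the largest minimax risk over all models of dimension $p$ and all design laws has the exact order

$$\Bigg(1+\frac{\ln n}{\ln\frac{n\ln n}{n-p}}\Bigg)^{-2\alpha}.$$

It tends to zero if and only if $\ln(n-p)/\ln n\to1$. For $p=[n/2]$, it is of order $(\ln\ln n/\ln n)^{2\alpha}$. The estimator $f^*$ attains it without knowing $\alpha$, $R$ or $P_X$. Particular models may allow faster rates, and we make no optimality claim when $d_X(b,V)$ decreases more slowly than every power of $n$.

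**Proof of Theorem 5.1.** Let $\mu_k=\mathbb E\epsilon_1^k$ and $U=\max_{k\le K}|\hat\mu_k-\mu_k|\le2$. By the three-term recurrence, the absolute values of the coefficients of the $l$-th orthonormal Legendre polynomial sum to at most $3^l\sqrt{l+1}$. Expanding in this basis gives

$$\|\hat f_K-f\|^2\le d^2(f,\mathcal P_K)+(K+1)^29^KU^2. \tag{7}$$

We claim that $\mathbb E[U^2]\le\Lambda^C\rho$. If $\delta n<4$, then $\Lambda>n$ and the claim follows from $U\le2$. Suppose therefore that $\delta n\ge4$. Let $\Omega_1$ be the event that $Z_k\ge n\eta_K/2$ for $2\le k\le K$. Theorem 4.1 and $e^{-x}\le1/x$ give $\mathbb P(\Omega_1^c)\le\Lambda^C/n$.

Put $\Delta_j=\hat\theta_j-\theta_j$. Up to order $z^K$, the $i$-th summand in (3) equals

$$\exp\Big(-\sum_{j=2}^K\Delta_jc_{ij}z^j\Big)\sum_{m\ge0}H_{m,i}(\tilde\epsilon_i)z^m.$$

So on $\Omega_1$, equation (3) reads

$$\frac{Z_k}n\Delta_k=\sum\frac{(-1)^q}{q!}\Delta_{j_1}\cdots\Delta_{j_q}S(\mathbf j,m),\qquad S(\mathbf j,m)=\frac1n\sum_ic_{ij_1}\cdots c_{ij_q}H_{m,i}(\tilde\epsilon_i). \tag{8}$$

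The first sum runs over $q\ge0$ and $\mathbf j\in\{2,\dots,k-1\}^q$ such that $m=k-j_1-\dots-j_q\ge0$. It has at most $2^K$ terms.

Let $S^*$ be the largest $|S(\mathbf j,m)|$ among the terms with $m\ge1$, over all $k\le K$. Lemma 4.2 gives $\mathbb E[(S^*)^2]\le\Lambda^C\rho$. The terms with $m=0$ satisfy $|S(\mathbf j,0)|\le1$ and $q\ge2$, so they are at least quadratic in the earlier errors. Put $B=2^{K+1}/\eta_K$. On $\Omega_1$, as long as $\max_{j<k}|\Delta_j|\le1$, equation (8) gives

$$|\Delta_k|\le B\Big(S^*+\max_{j<k}\Delta_j^2\Big),$$

where an empty maximum is zero. Let $\Omega_2=\{S^*\le1/(4B^2)\}$. By induction on $k$,

$$\max_{k\le K}|\Delta_k|\le2BS^*\le1/K\quad\text{on }\Omega_1\cap\Omega_2.$$

Before projection onto $[-1,1]$, the error on the $k$-th moment is

$$k!\,[z^k]\ e^{\Theta(z)}\Big(\exp\Big(\sum_{j=2}^K\Delta_jz^j\Big)-1\Big),$$

and projection does not increase it. Cauchy's inequality on $|z|=1$ therefore gives $U\le C\,K!\,KBS^*$ on $\Omega_1\cap\Omega_2$. Since $\mathbb P(\Omega_2^c)\le16B^4\,\mathbb E[(S^*)^2]$ and $B\le\Lambda^C$, the claim follows.

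Finally $K\le\tau$, so

$$\Lambda^Ce^{-\tau^2/2}\le\exp\big(C\tau\ln(2\tau)-\tau^2/2\big)\le C'e^{-K^2/4}.$$

Inserting the claim into (7) finishes the proof. □

**Proof of Theorem 5.2.** (i) Take $K=\lfloor a(K_n-1)/(2C_0)\rfloor$. If $K<2$, then $K_n$ is bounded in terms of $a$, and $f^*=0$ suffices. Otherwise let $f^*=\hat f_K$. Since $2K\le\ln n$,

$$C_0K\ln(2K/\delta)\le\frac a2\ln n.$$

The middle term in Theorem 5.1 is then at most $2n^{-a/2}$. Jackson's theorem [6, Chapter 7] gives $d(f,\mathcal P_K)\le C(\alpha)RK^{-\alpha}$ on $\mathcal B(\alpha,R)$. The result follows because $c(a)K_n\le K$ and $K_n\le1+\ln n$.

(ii) Constants may now depend on $\alpha$. We combine two standard devices, moment matching and Lindeberg's replacement argument. The model has no Gaussian component, so the smoothing of each error has to come from the other errors.

*Two densities.* Let $J=\lceil AK_n\rceil$, where $A$ is a large constant chosen below, and let $K=8J=O(\ln n)$. Fix a density $f_0=\chi^{16}$, where $\chi\ge0$ is smooth on $\mathbb R$, even, supported in $[-1,1]$ and positive on $[-1/2,1/2]$. Fix a nonzero smooth function $\varphi$ supported in $(0,1)$, and put

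$$h(y)=c_0K^{-\alpha}\sum_{j=0}^{2K-1}a_j\varphi(4Ky-j).$$

Choose for $(a_j)$ an extreme point of the section of $[-1,1]^{2K}$ defined by the $K$ linear equations

$$\int y^kh(y)\,dy=0,\qquad0\le k<K.$$

At least $K$ of its coordinates equal $\pm1$. Thus $\|h\|^2\ge cK^{-2\alpha}$, while $\|h^{(m)}\|_\infty\le C(m)K^{m-\alpha}$.

For small $c_0$ we have $|h|\le f_0/2$, so $f_1=f_0+h$ is a centered density. The differences of $h$ of order $r=\lfloor\alpha\rfloor+1$ and step $x>0$ are bounded by $CK^{-\alpha}\min(1,(Kx)^r)\le Cx^\alpha$. Hence $f_0,f_1\in\mathcal B(\alpha,R_0)$ for some $R_0(\alpha)$. Since $\alpha\ge1$, each $g\in\{f_0,f_1\}$ satisfies, with $0/0=0$,

$$\int\frac{(g^{(m)})^2}g\le CK^{2m-2}\quad(1\le m\le8),\qquad\int|g^{(9)}|\le CK^8. \tag{9}$$

*Comparison of the residuals.* Fix a design satisfying the inequalities of $H_{\rm inc}$, and put $\bar\delta=\delta+n^{-1/3}$. Let $Q_i$ be the law of $M\epsilon$ when the first $i$ errors have density $f_1$ and the others have density $f_0$. Fix $i\ge1$. For $j\ne i$, let $g_j$ be the density of $\epsilon_j$, which is the same for $Q_{i-1}$ and $Q_i$.

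Put $w_i=0$ and $w_j=M_{ij}/(1-M_{ii})$ for $j\ne i$. The identity $M^2=M$ gives $Me_i=Mw$. For large $n$,

$$|w|^2=\frac{M_{ii}}{1-M_{ii}}\le5\bar\delta,\qquad\max_j|w_j|\le5n^{-1/3}\le\frac1K.$$

Given $\epsilon_i=u$, the vector $M\epsilon$ is therefore the image of $(\epsilon_j+uw_j)_{j\ne i}$ under a linear map that does not depend on $u$. The latter vector has density $G_u(y)=\prod_{j\ne i}g_j(y_j-uw_j)$. So the total variation distance satisfies

$${\rm TV}(Q_{i-1},Q_i)\le\Big\|\int G_u\,h(u)\,du\Big\|_{L^1}. \tag{10}$$

For $|u|\le1$, define

$$\xi_j=\sum_{m=1}^8\frac{(-uw_j)^m}{m!}\,\frac{g_j^{(m)}(y_j)}{g_j(y_j)}.$$

By (9) and Taylor's formula, $g_j(\cdot-uw_j)$ and $g_j(1+\xi_j)$ are within $CK^8n^{-3}$ in $L^1$. Consequently

$$\Big\|G_u-G_0\prod_{j\ne i}(1+\xi_j)\Big\|_{L^1}\le(1+CK^8n^{-3})^n-1\le C'K^8n^{-2}.$$

Expand the product as $\sum_I\prod_{j\in I}\xi_j$. The terms with $|I|<J$ are polynomials in $u$ of degree less than $K$, so they vanish on integration against $h$. Under $G_0$, the $\xi_j$ are independent and centered, with variances at most $Cw_j^2$ by (9). The remaining terms are thus orthogonal, and their sum has second moment at most

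$$\sum_{l\ge J}\frac{(C|w|^2)^l}{l!}\le\Big(\frac{C_1\bar\delta}J\Big)^J,$$

where $C_1$ does not depend on $A$. Using $\int|h|\le1$ and summing (10) over $i$, we obtain

$${\rm TV}(Q_0,Q_n)\le\frac{CK^8}n+n\Big(\frac{C_1\bar\delta}J\Big)^{J/2}. \tag{11}$$

Take $A=\max(12,2C_1)$. If $\delta\le n^{-1/3}$, then $J/(C_1\bar\delta)\ge n^{1/3}$ and $J\ge12$. Otherwise, with $x=\delta^{-1}\ln n$, we have $J/(C_1\bar\delta)\ge x/\ln x\ge\sqrt x$ and $J\ge12\ln n/\ln x$. In both cases the last term of (11) is at most $1/n$. So ${\rm TV}(Q_0,Q_n)\le1/8$ for large $n$.

*Comparison of the samples.* Give the coordinates of $b$ in a basis of $V$ independent $\mathcal N(0,s^2)$ priors. Given the design, $b(X)$ is $s$ times a fixed Gaussian vector whose support is $\ker M$. As $s\to\infty$, translation by any fixed vector of $\ker M$ changes its law by $o(1)$ in total variation. Since $(\mathrm{Id}-M)\epsilon\in\ker M$, the law of $Y$ is within $o(1)$ of that of $b(X)+M\epsilon$.

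Now integrate over the design, using dominated convergence and $H_{\rm inc}$. For large $s$, the two mixture laws of the sample, under $f_0$ and $f_1$, are within $1/2+1/8+1/8=3/4$ in total variation. Because $\|\tilde f-f_0\|^2+\|\tilde f-f_1\|^2\ge\|h\|^2/2$, the two Bayes risks sum to at least $\|h\|^2/8\ge cK_n^{-2\alpha}$. This proves (ii).

(iii) Let $V$ be spanned by $p$ functions on $[0,1]$ that are independent standard Gaussian variables under Lebesgue measure. Then $M$ is a uniformly distributed projector of rank $n-p$. For a fixed unit vector $v$, the variable $v^\top Mv$ has mean $\delta$, and has the law of a $2$-Lipschitz function of a uniform point on the sphere. By concentration on the sphere,

$$\mathbb P\big(|v^\top Mv-\delta|>n^{-1/3}\big)\le Ce^{-cn^{1/3}}.$$

Apply this to all the vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, $i\ne j$. Polarization and a union bound give $H_{\rm inc}$ for large $n$. □
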